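# Vertex Splitting and Bethe Lower Bounds in Attractive Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sudderth, Wainwright, and Willsky proved that the Bethe approximation lower bounds the partition function of an attractive binary pairwise model, at fixed points of belief propagation whose marginals lean in a common direction. We give a short, self-contained proof that needs neither the fixed point nor the condition on the marginals. One variable is split in two, and the copies receive explicit weights that leave the Bethe approximation unchanged. The Cayley–Hamilton identity for a $2\times2$ matrix shows that the partition function does not increase. When nothing is left to split, the bound is Jensen's inequality. The argument applies unchanged to log-supermodular factors of any order, and so also proves Ruozzi's generalization. It uses no series expansion, graph cover, or auxiliary optimization problem.

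## 1 Introduction

Likelihood computations in graphical models require the partition function, which is usually intractable. The *Bethe approximation* is a standard substitute, whose stationary points are the fixed points of loopy *belief propagation* (BP) [17]. It can err in either direction, so it is useful to know when the sign of the error is guaranteed.

Sudderth, Wainwright, and Willsky [10] found such a guarantee for attractive binary pairwise models. Their main theorem concerns BP fixed points at which the nodes of degree at least three in the core of the graph all have marginals at most $\frac12$, or all at least $\frac12$. There every term in the loop series of Chertkov and Chernyak [3] is non-negative, and the Bethe approximation is a lower bound. They conjectured that the condition on the marginals could be dropped. Ruozzi [8] proved this for all log-supermodular models, using graph covers [11]. Further proofs for pairwise models were given by Weller and Jebara [16], who clamp variables, and by Watanabe [13], who deletes edges after adjusting the local fields.

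Our contribution is a simpler proof of these known bounds, and several of its ingredients are borrowed. Cloning a variable and compensating with single-node weights appears in Choi and Darwiche [5]. Cutting nodes to express the partition function as a trace appears in Watanabe and Fukumizu [14], and extends the transfer matrix treatment of a single cycle [15]. Our induction is closest to that of Anari and Oveis Gharan [2] and Straszak and Vishnoi [9], who glue variables one pair at a time under a $2\times 2$ determinant condition, in the setting of real stable polynomials (see also [4]). We verify that condition with a classical lemma [1, 7], which we prove in full. What we add is a closed form for the compensating weights, which reduces the inductive step to one matrix identity.

Sec. 2 fixes notation, and Sec. 3 describes the splitting operation. Sec. 4 proves the bound, treats the companion result of [10] for factor graphs, and compares the argument with earlier ones. The whole proof of the main theorem consists of Lemma 1, Prop. 1, and the induction in Sec. 4.1.

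## 2 Binary Graphical Models

Let $V$ be a finite set of nodes and $C$ a finite family of factors $c\subseteq V$. Write $\Gamma(s)$ for the set of factors containing node $s$. Non-negative compatibility functions $\psi_s,\psi_c$ define a weight on $x\in\{0,1\}^V$ and a partition function:

$$
f(x)=\prod_{s\in V}\psi_s(x_s)\prod_{c\in C}\psi_c(x_c),\qquad Z(\psi)=\sum_x f(x). \tag{1}
$$

The model is *pairwise* if every factor has two nodes.

### 2.1 Attractive Interactions

A pairwise compatibility function is *attractive* if

$$
\psi_{st}(0,1)\,\psi_{st}(1,0)\le\psi_{st}(0,0)\,\psi_{st}(1,1). \tag{2}
$$

More generally, a function $g\ge0$ of binary variables is *log-supermodular* if $g(x)g(y)\le g(x\wedge y)\,g(x\vee y)$ for all $x,y$, where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. For one variable this always holds, and for two variables it is eq. (2). Products of log-supermodular functions are clearly log-supermodular. So are marginals, by the following standard argument of Ahlswede and Daykin [1] (see also [6, 7]).

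**Lemma 1.** *If $g$ is log-supermodular, then so is $h(x)=g(x,0)+g(x,1)$.*

*Proof.* Fix $x,y$, and for $i,j\in\{0,1\}$ put $A_{ij}=g(x,i)\,g(y,j)$ and $B_{ij}=g(x\wedge y,i)\,g(x\vee y,j)$. We must show that $\sum A_{ij}\le\sum B_{ij}$. By hypothesis $A_{00}\le B_{00}$, $A_{11}\le B_{11}$, and $A_{01},A_{10}\le B_{01}$. Hence $A_{01}A_{10}=A_{00}A_{11}\le B_{00}B_{11}=B_{01}B_{10}$, and

$$
0\le(B_{01}-A_{01})(B_{01}-A_{10})\le B_{01}\,(B_{01}+B_{10}-A_{01}-A_{10}).
$$

This gives the remaining inequality $A_{01}+A_{10}\le B_{01}+B_{10}$. (If $B_{01}=0$, its left side is zero.) $\square$

### 2.2 The Bethe Approximation and Belief Propagation

A collection $\tau$ of distributions $\tau_s(x_s)$ and $\tau_c(x_c)$ is *locally consistent* if $\tau_s$ is the marginal of $\tau_c$ whenever $s\in c$. Its Bethe approximation [10, eq. (10)] is defined by

$$
\log Z_\beta(\psi;\tau)=\sum_{s\in V}\mathbb E_{\tau_s}\!\left[\log\frac{\psi_s}{\tau_s}\right]+\sum_{c\in C}\mathbb E_{\tau_c}\!\left[\log\frac{\psi_c\prod_{t\in c}\tau_t}{\tau_c}\right]. \tag{3}
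$$

Expectations range over states of positive probability, and $\log 0=-\infty$.

A BP fixed point consists of messages satisfying

$$
\bar m_{sc}\propto\psi_s\prod_{d\in\Gamma(s)\setminus c}m_{ds},\qquad m_{cs}\propto\sum_{x_{c\setminus s}}\psi_c\prod_{t\in c\setminus s}\bar m_{tc}, \tag{4}
$$

together with the pseudo-marginals

$$
\tau_s\propto\psi_s\prod_{c\in\Gamma(s)}m_{cs},\qquad \tau_c\propto\psi_c\prod_{t\in c}\bar m_{tc}. \tag{5}
$$

These are locally consistent, because $\tau_s$ and the marginal of $\tau_c$ at $s$ are both proportional to $m_{cs}\bar m_{sc}$. The main theorem needs no other fact about BP.

## 3 Vertex Splitting

Suppose node $s$ lies in at least two factors. Choose one of them, and let it depend on a new variable $x_{s'}$ in place of $x_s$. This turns the product in eq. (1) into a function $f'(x,x_{s'})$ with $f'(x,x_s)=f(x)$. Summing out all variables except the two copies gives a $2\times2$ matrix:

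$$
W(i,j)=\sum_{x\,:\,x_s=i}f'(x,j),\qquad \operatorname{tr}W=Z(\psi). \tag{6}
$$

A locally consistent $\tau$ remains so on the split graph if we set $\tau_{s'}=\tau_s$ and keep all other tables. For any $u:\{0,1\}\to(0,\infty)$, define a model $\psi^u$ on the split graph by

$$
\psi^u_s=\psi_s\,\frac{\tau_s}{u},\qquad \psi^u_{s'}=u, \tag{7}
$$

with all other compatibility tables unchanged.

**Proposition 1.** *For every positive $u$,*

$$
Z_\beta(\psi^u;\tau)=Z_\beta(\psi;\tau)\qquad\text{and}\qquad Z(\psi^u)=\sum_{i\in\{0,1\}}\tau_s(i)\,\frac{(Wu)(i)}{u(i)}. \tag{8}
$$

*Proof.* In eq. (3), the term for $s$ gains $\mathbb E_{\tau_s}[\log(\tau_s/u)]$, and the new node contributes $\mathbb E_{\tau_s}[\log(u/\tau_s)]$. These cancel, and no other term changes. For the second identity, eq. (7) multiplies the total weight $W(i,j)$ of the configurations with $(x_s,x_{s'})=(i,j)$ by $\tau_s(i)u(j)/u(i)$. $\square$

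## 4 Lower Bounds for Attractive Models

### 4.1 Bounds for Pairwise and Log-Supermodular Models

**Theorem 1.** *Consider a binary pairwise model with attractive interactions, or more generally a binary model in which every $\psi_c$ is log-supermodular. Then*

$$
Z_\beta(\psi;\tau)\le Z(\psi)
$$

*for every locally consistent $\tau$, and in particular at every BP fixed point.*

*Proof.* We use induction on $\sum_s\max(|\Gamma(s)|-1,\,0)$, which each split lowers by one.

If this sum is zero, the factors are disjoint. Let $q(x)$ be the product of all the $\tau_c$, and of the $\tau_s$ for nodes in no factor. Then $q$ is a probability distribution, and eq. (3) reads $\log Z_\beta(\psi;\tau)=\mathbb E_q[\log(f/q)]$. By Jensen's inequality this is at most $\log Z(\psi)$.

Otherwise, split a node as in Sec. 3. The product $f'$ is log-supermodular, so by repeated use of Lemma 1 its marginal $W$ is too. That is, $\det W\ge0$. Let $w=W\mathbf 1$ be the vector of row sums. The Cayley–Hamilton identity $W^2=(\operatorname{tr}W)W-(\det W)I$ gives, entrywise,

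$$
Ww=Z(\psi)\,w-(\det W)\,\mathbf 1\le Z(\psi)\,w. \tag{9}
$$

To allow for zero entries in $w$, take $u=w+\varepsilon\mathbf 1$ with $\varepsilon>0$. Then $Wu=Ww+\varepsilon w\le(Z(\psi)+\varepsilon)\,u$. The model $\psi^u$ has the same factor tables as $\psi$, so the induction hypothesis applies to it. By Prop. 1,

$$
Z_\beta(\psi;\tau)=Z_\beta(\psi^u;\tau)\le Z(\psi^u)\le Z(\psi)+\varepsilon .
$$

Let $\varepsilon\to0$. $\square$

The main theorem of Sudderth, Wainwright, and Willsky [10, Thm. 1] is the special case in which the model is pairwise and $\tau$ is a BP fixed point satisfying their condition on the marginals. The general statement is [8, Cor. 4.2].

When $w$ is positive we may take $u=w$, and eqs. (8) and (9) give the exact effect of a split:

$$
Z(\psi^w)=Z(\psi)-\det W\sum_i\frac{\tau_s(i)}{w(i)}. \tag{10}
$$

For example, take a triangle with $\psi_s=1$, and with edge weights $2$ for agreement and $1$ for disagreement. Then $W=\left(\begin{smallmatrix}14&13\\13&14\end{smallmatrix}\right)$, so $\det W=27$ and $w=(27,27)$. One split lowers the partition function from $28$ to $27$, which is the Bethe value at the symmetric fixed point.

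### 4.2 Bounds for Factor Graphs with Moment Conditions

Theorem 1 already covers the higher-order potentials of [10, eq. (7)], which reward agreement of all variables in a factor. Up to an additive constant, their logarithm is a positive multiple of the supermodular function $\prod_{s\in c}x_s+\prod_{s\in c}(1-x_s)$.

There is also a companion bound [10, Thm. 2], stated in terms of the central moments

$$
\kappa_a=\mathbb E_{\tau_c}\Big[\prod_{s\in a}\big(X_s-\tau_s(1)\big)\Big],\qquad a\subseteq c .
$$

Its hypothesis does not imply log-supermodularity, so for completeness we prove it separately. This proof condenses the reparameterization [12] and positivity argument of [10], and we claim no new idea for it. As the formulas of [10] require, we assume here that $0<\tau_s(1)<1$, which is automatic for positive compatibility functions. The *core* is what remains of the bipartite factor graph after repeatedly deleting variable and factor nodes of degree at most one.

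**Theorem 2.** *Consider a BP fixed point and a sign $\eta\in\{+1,-1\}$. Suppose that $\eta\,(1-2\tau_s(1))\ge0$ for each variable with at least three neighbors in the core, and that $\eta^{|a|}\kappa_a\ge0$ for each subset $a$ of each core factor. Then $Z_\beta(\psi;\tau)\le Z(\psi)$.*

*Proof.* Put $\pi=\prod_s\tau_s$ and $r_c=\tau_c/\prod_{t\in c}\tau_t$. By eqs. (4) and (5), there are positive constants $K_s,K_c$ with

$$
\psi_s=K_s\,\tau_s\Big/\prod_{c\in\Gamma(s)}m_{cs},\qquad \psi_c=K_c\,r_c\prod_{t\in c}m_{ct}.
$$

Substitute these into eqs. (1) and (3). The messages cancel, leaving $Z_\beta(\psi;\tau)=K$ and $Z(\psi)=K\,\mathbb E_\pi[\prod_c r_c]$, where $K$ is the product of all the constants. We must show that this expectation is at least one.

Averaging over a variable that lies in only one factor $c$ replaces $\tau_c$ by its marginal on the other variables. A factor with at most one variable has $r_c=1$. We may therefore assume that the graph equals its core.

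Let $\sigma_s=\sqrt{\tau_s(0)\tau_s(1)}$ and $y_s=\eta\,(x_s-\tau_s(1))/\sigma_s$. The monomials $y^a=\prod_{s\in a}y_s$, $a\subseteq c$, form an orthonormal basis under $\pi$ for the functions of $x_c$. The coefficient of $y^a$ in $r_c$ is thus $\mathbb E_{\tau_c}[y^a]=\eta^{|a|}\kappa_a/\prod_{s\in a}\sigma_s\ge0$. Hence $\prod_c r_c$ is a polynomial in the independent variables $y_s$, with non-negative coefficients, constant term one, and degree at most $|\Gamma(s)|$ in $y_s$.

It remains to check that $\mathbb E_\pi[y_s^k]\ge0$ for $k\le|\Gamma(s)|$. For $k=0,1,2$ these moments are $1,0,1$. Higher moments occur only when $|\Gamma(s)|\ge3$. In that case $y_s^2=1+\gamma_sy_s$ with $\gamma_s=\eta\,(1-2\tau_s(1))/\sigma_s\ge0$, so they are non-negative by induction on $k$. $\square$

### 4.3 Comparison with Earlier Proofs

The table lists what each proof of the main bound relies on.

| Proof | Scope | Ingredients |
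|---|---|---|
| Sudderth, Wainwright, and Willsky [10] | Pairwise; fixed points with one-sided marginals | Fixed point reparameterization, a polynomial form of the edge ratios, the loop series, Bernoulli central moments, the core graph, two sign cases |
| Ruozzi [8] | Log-supermodular | Vontobel's limit theorem for graph covers, a variant of the $2k$ functions theorem proved by weak majorization, Lemma 1 |
| Weller and Jebara [16] | Pairwise | A clamping inequality, derived from a convexity analysis of the Bethe optimum with one marginal constrained |
| Watanabe [13] | Pairwise | Local edge optimization, an information projection before each edge deletion, a double cover expansion |
| Sec. 4.1 | Log-supermodular | Lemma 1, the cancellation in Prop. 1, the $2\times2$ identity (9), Jensen's inequality |

Compared with [10], the proof of Thm. 1 never examines the fixed point equations beyond local consistency, the cycles of the graph, or the sizes of the marginals. It shares Lemma 1 with [8], but replaces both of the deeper theorems used there by eqs. (8) and (9). Like [13], it keeps the single-node marginals fixed while dismantling the graph. Unlike [13] and [16], it optimizes nothing along the way, since the new weights come directly from row sums.

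The inequality $\det W\ge0$ plays the role of the *iterated positive correlation* condition of Straszak and Vishnoi [9]. They apply their criterion to real stable models, but combining it with Lemma 1 would give another route to Thm. 1. That route converts the model to a bipartite normal factor graph, rewrites the Bethe optimum by convex duality as a max–inf problem for polynomials, and carries the infimum through the induction. The weights in eq. (7) make these three steps unnecessary.

## 5 Discussion

An attractive binary model can be cut into disjoint factors while its Bethe approximation stays fixed and its partition function does not grow, up to an arbitrarily small error when zeros are present. Attractiveness enters only through the sign of one determinant per cut. The construction is a proof device: computing $W$ is at least as hard as computing $Z(\psi)$, while the bound itself is evaluated directly from eq. (3).

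Proposition 1 holds over any finite alphabet. The same induction therefore applies to any class of models that is closed under splitting and single-node reweighting, provided that for each split and each $\varepsilon>0$ some positive $u$ satisfies $Wu\le(\operatorname{tr}W+\varepsilon)\,u$. It would be interesting to know which non-binary models have this property.

## References

[1] R. Ahlswede and D. E. Daykin. An inequality for the weights of two families of sets, their unions and intersections. *Z. Wahrsch. Verw. Gebiete*, 43:183–185, 1978.

[2] N. Anari and S. Oveis Gharan. A generalization of permanent inequalities and applications in counting and optimization. In *STOC*, 2017. arXiv:1702.02937.

[3] M. Chertkov and V. Y. Chernyak. Loop series for discrete statistical models on graphs. *J. Stat. Mech.*, P06009, 2006.

[4] M. Chertkov, V. Y. Chernyak, and Y. Maximov. Gauges, loops, and polynomials for partition functions of graphical models. *J. Stat. Mech.*, 2020.

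[5] A. Choi and A. Darwiche. Approximating the partition function by deleting and then correcting for model edges. In *UAI*, 2008. arXiv:1206.3241.

[6] C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre. Correlation inequalities on some partially ordered sets. *Comm. Math. Phys.*, 22:89–103, 1971.

[7] S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. *J. Multivariate Anal.*, 10:467–498, 1980.

[8] N. Ruozzi. The Bethe partition function of log-supermodular graphical models. In *NIPS*, 2012. arXiv:1202.6035.

[9] D. Straszak and N. K. Vishnoi. Belief propagation, Bethe approximation and polynomials. arXiv:1708.02581, 2017.

[10] E. B. Sudderth, M. J. Wainwright, and A. S. Willsky. Loop series and Bethe variational bounds in attractive graphical models. In *NIPS*, 2007.

[11] P. O. Vontobel. Counting in graph covers: A combinatorial characterization of the Bethe entropy function. *IEEE Trans. IT*, 59(9), 2013. arXiv:1012.0065.

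[12] M. J. Wainwright, T. S. Jaakkola, and A. S. Willsky. Tree-based reparameterization framework for analysis of sum-product and related algorithms. *IEEE Trans. IT*, 49(5):1120–1146, 2003.

[13] Y. Watanabe. The geometry of exact recovery in belief propagation. arXiv:2612.35983, 2026. Sec. 3.3 and Appendix G.

[14] Y. Watanabe and K. Fukumizu. Loop series expansion with propagation diagrams. arXiv:0808.1155, 2008.

[15] Y. Weiss. Correctness of local probability propagation in graphical models with loops. *Neural Comp.*, 12:1–41, 2000.

[16] A. Weller and T. Jebara. Clamping variables and approximate inference. In *NIPS*, 2014.

[17] J. S. Yedidia, W. T. Freeman, and Y. Weiss. Constructing free energy approximations and generalized belief propagation algorithms. *IEEE Trans. IT*, 51(7):2282–2312, 2005.
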